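# Estimating the effect of a curve feature in semi-functional partially linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of semi-functional partially linear regression requires the scalar covariate to vary given the curve. This paper studies the opposite case, in which the scalar covariate is computed from the curve, as a point value, a maximum or a threshold indicator is. The usual information for its coefficient is then zero. For every centered Gaussian curve and every bounded measurable feature, we determine the minimax rate for the coefficient over a Lipschitz class and over a Sobolev class of nonparametric components. The rate is attained without knowledge of the covariance operator and without conditions on the decay or spacing of its eigenvalues. For Brownian curves and a Lipschitz component, it is $n^{-1/4}$ for the terminal value and the maximum, and $n^{-2/5}$ for the sign of the terminal value. We also give confidence intervals that shrink at the minimax rate, and show by example that intervals valid for arbitrary designs may shrink only logarithmically.

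## 1 Introduction

Functional regression is often used to isolate the effect of one scalar variable while adjusting flexibly for a curve. The standard tool is the semi-functional partially linear regression (SFPLR) model of Aneiros-Pérez and Vieu (2006),

$$Y=\beta Z+m(X)+\varepsilon, \tag{1}$$

where $X$ takes values in a separable Hilbert space $\mathcal H$ and $m$ is unknown. Following Robinson (1988), one estimates $\beta$ after removing from $Y$ and $Z$ their kernel regressions on $X$. The theory of this estimator assumes that $B=\mathbb E\operatorname{Var}(Z\mid X)$ is positive.

Feng, Li and Song (2022) use this estimator as the first step of a linearity test, with the aim of allowing arbitrary dependence between $Z$ and $X$. Their theorems also assume $B>0$. In their simulation scenarios S4 and S5, however, the scalar covariates are multiples of principal component scores of $X$, so that $B=0$. The same happens whenever an analyst enters a summary of the curve, such as the peak of a temperature record, next to the curve itself. This raises the question of what can be learned about $\beta$ when

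$$Z=g(X)\quad\text{for a known functional } g. \tag{2}$$

A principal component score is a smooth functional and can be absorbed into $m$. A rough feature cannot. Even so, one might expect very slow rates, since $m$ cannot be estimated at any polynomial rate (Mas, 2012; Adcock, Maier and Parhi, 2025).

Identification through roughness has been studied in other settings. The point-impact models of McKeague and Sen (2010), Kneip, Poss and Sarda (2016) and Bouka et al. (2026) take $g$ to be a point value, with the functional term linear or absent. Regression discontinuity designs (Hahn, Todd and van der Klaauw, 2001) take $g$ to be an indicator and $X$ finite-dimensional. Datta and Stein (2025) characterize estimability when exposure and confounder are Gaussian fields on a finite-dimensional domain.

On the theoretical side, Donoho (1994) showed that a modulus of continuity governs the estimation of linear functionals over convex classes. That principle applies to (1) if the law of $X$ is known, or conditionally on the design, as in Armstrong and Kolesár (2018). We will see that guarantees that ignore the design law can be only logarithmic. We know of no rate result under (2) that allows a nonparametric $m$ and an infinite-dimensional curve.

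In this paper we find the minimax rate for Gaussian curves and prove that not knowing the covariance operator costs only a constant factor. A plug-in argument is not available, because the Gaussian law with the empirical covariance is singular with respect to the true law and $g$ is merely measurable. We use instead the rotation invariance of a Gaussian sample, which also underlies rotation tests (Langsrud, 2005) and conditional knockoffs (Huang and Janson, 2020). Given the empirical covariance, each curve has a known distribution on an ellipsoid of dimension $n-1$. Our main technical result is that every feature keeps a fixed fraction of its roughness on this ellipsoid, whatever the covariance operator.

Section 2 defines the rate and the estimator, and Section 3 states their properties. Section 4 gives a variant that needs only matrix operations and evaluations of $g$. Section 5 computes Brownian examples, and Section 6 concludes. Proofs are in the Appendix.

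## 2 Methodology

Let $X=\sum_j\lambda_j^{1/2}\xi_je_j$ be Gaussian with covariance operator $\Gamma$, where the scores $\xi_j$ are independent standard normal variables. We write $\|\cdot\|$ for the norm of $\mathcal H$, $|\cdot|$ for Euclidean and Frobenius norms, and $\|h\|_p$ for the $L^p$ norm of $h(X)$.

### 2.1 A substitute for the information

We treat two smoothness seminorms, indexed by $q\in\{2,\infty\}$. Let $[h]_\infty$ be the least Lipschitz constant of a version of $h$. Let $[h]_2=(\mathbb E\|\nabla h(X)\|^2)^{1/2}$ be the Gaussian Sobolev seminorm. Then $[h]_2\le[h]_\infty$. Both seminorms are lower semicontinuous on $L^2$, and neither increases when $h$ is truncated. See Bogachev (1998) for the Gaussian calculus used below. Define

$$J_t(f)=\inf_h\big\{\|f-h\|_2^2+t[h]_q^2\big\},\qquad \mathcal I_n=\mathcal I_{n,q}=nJ_{1/n}(g). \tag{3}$$

The quantity $\mathcal I_n$ will take the place of the usual information $n\,\mathbb E\operatorname{Var}(Z\mid X)$. For $q=2$ it has the same form, with the curve blurred by white noise of size $n^{-1/2}$.

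**Lemma 2.1.** *Let $w_1,w_2,\dots$ be independent standard normal variables, independent of $X$. Then*

$$\mathcal I_{n,2}\le n\,\mathbb E\operatorname{Var}\big(Z\mid \langle X,e_j\rangle+n^{-1/2}w_j,\ j\ge1\big)\le2\,\mathcal I_{n,2}.$$

### 2.2 Two-step estimation procedure

Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from (1)–(2), with $n\ge3$. For $y\in\mathbb R^n\setminus\{0\}$ put

$$\pi(y)=|y|^{-1}\sum_{k=1}^n y_kX_k .$$

The range of $\pi$ is an ellipsoid $\mathcal S$ passing through all the observed curves. Let $\nu$ be the image under $\pi$ of the uniform law on the unit sphere. Let $\nabla_{\mathcal S}$ be the weak gradient along $\mathcal S$ for the metric inherited from $\mathcal H$. The observable counterpart of (3) is

$$\hat J_t(f)=\inf_H\big\{\|f-H\|_{L^2(\nu)}^2+t\|\nabla_{\mathcal S}H\|_{L^q(\nu)}^2\big\},\qquad \hat{\mathcal I}_n=n\hat J_{1/n}(g). \tag{4}$$

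In the first step, let $\hat h$ be the unique minimizer in (4) for $f=g$ and $t=1/n$. We use its continuous version, which for $q=2$ exists by elliptic regularity. In the second step, set

$$A_i=g(X_i)-\hat h(X_i),\qquad \hat\beta=\frac{\sum_iA_iY_i}{\sum_iA_iZ_i}, \tag{5}$$

with $\hat\beta=0$ if the denominator vanishes. The kernel method smooths $Z$ over the $n$ observed curves. Here it is smoothed over the whole ellipsoid, which is possible because $g$ is known.

## 3 Asymptotic properties

### 3.1 Technical assumptions

*Assumptions on the sampling model*

- **(A1)** $\mathcal H$ is infinite-dimensional, $X$ is centered Gaussian, $\Gamma$ is injective, and $\operatorname{tr}\Gamma\le1$.
- **(A2)** $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le1$.

*Assumptions on the regression function*

- **(B1)** $g$ is a known Borel function with $|g|\le G$, where $G>0$.
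- **(B2)** $m$ belongs to $\mathcal M_q=\{m:|m|\le1,\ [m]_q\le1\}$.

The bounds equal to one are normalizations. There is no small-ball or eigenvalue-spacing condition, the errors may be heteroskedastic, and $\beta$ ranges over $\mathbb R$. Theorems 3.1–3.3 hold at each sample size, so $g$, $G$ and $\Gamma$ may depend on $n$. Section 5 uses this to handle unbounded features.

### 3.2 The minimax rate

The lower bound is the classical two-point argument.

**Theorem 3.1.** *Assume (A1) and (B1), let the errors be standard normal and independent of $X$, and suppose $\mathcal I_n\ge G^2$. Every estimator $\bar\beta$, even one that uses $\Gamma$, satisfies*

$$\sup_{\beta\in\mathbb R,\ m\in\mathcal M_q}\mathbb P\big(|\bar\beta-\beta|\ge\tfrac12\mathcal I_n^{-1/2}\big)\ge\tfrac14 .$$

Our main result is that (5), which does not use $\Gamma$, matches this bound.

**Theorem 3.2.** *For each $\tau\in(0,1)$ there is a constant $C_\tau$, depending only on $\tau$, with the following property. Under (A1)–(A2) and (B1)–(B2), if $\mathcal I_n\ge C_\tau G^2$, then*

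$$\mathbb P\big(|\hat\beta-\beta|>C_\tau\,\mathcal I_n^{-1/2}\big)\le\tau .$$

**Corollary 3.1.** *Fix $\Gamma$ and $g$ satisfying (A1) and (B1). If $[g]_q<\infty$, then $\beta$ is not identified. Otherwise $\mathcal I_n\to\infty$, $\hat\beta$ is uniformly consistent, and the minimax rate is $\mathcal I_n^{-1/2}$. In both cases $\mathcal I_n=o(n)$.*

**Remark 3.1.** The last assertion shows that, for a fixed bounded feature, no first-step estimator is uniformly root-$n$ consistent. The assumption $B>0$ in the existing theory is therefore not an artifact of kernel smoothing.

**Remark 3.2.** Suppose $m$ is 1-Lipschitz with $|m(0)|\le1$ but unbounded, as a linear functional is. By Gaussian concentration, with probability at least $1-1/n$ it agrees on the sample with its truncation at $2+2\sqrt{\log n}$. Rescaling $Y$ gives the bound of Theorem 3.2 with this additional factor, and with $\tau+1/n$ in place of $\tau$.

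### 3.3 Confidence intervals and the role of the design

Although $\mathcal I_n$ is unknown, the precision of $\hat\beta$ can be read from the data.

**Theorem 3.3.** *Under (A1)–(A2) and (B1)–(B2), for every $n\ge3$ the interval*

$$\Big\{b:\ \Big(\sum_iA_i(Y_i-bZ_i)\Big)^2\le7\hat{\mathcal I}_n/\tau\Big\}$$

*contains $\beta$ with probability at least $1-\tau$. If $\mathcal I_n\ge C_\tau G^2$, its length is at most $C_\tau\mathcal I_n^{-1/2}$ with probability at least $1-\tau$.*

For the terminal value of a Brownian curve, $\mathcal I_n^{-1/2}$ is of order $n^{-1/4}$. Some restriction on the design is essential for this accuracy.

**Theorem 3.4.** *Let $\mathcal H=L^2[0,1]$ and $Z=X(1)$, with independent standard normal errors. Suppose an interval has coverage at least $1-\tau$ for all $\beta$, all bounded-by-one 1-Lipschitz $m$, and all laws of $X$ on $C[0,1]$. When $X$ is Brownian motion and $(\beta,m)=(0,0)$, its length is at least $(28\log n)^{-1/2}$ with probability at least $1-2\tau-o(1)$.*

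**Remark 3.3.** Theorem 3.4 covers every interval that is valid conditionally on arbitrary observed curves. This includes a kernel interval widened by its worst-case bias. The contrast with Theorem 3.3 is of the kind described by Robins and Ritov (1997). The proof uses a resampling device as in Barber (2020).

## 4 Practical aspects

Problem (4) is a convex program over functions of $n-1$ variables. The following variant avoids it by comparing each curve with one synthetic neighbor on the ellipsoid.

> **Algorithm 1: Estimation from perturbed curves**
>
> **Input:** The data and the functional $g$.
>
> Step 1. Form $\mathbf K=(\langle X_i,X_k\rangle)_{i,k}$ and $\mathbf P=\mathbf K(\mathbf K+\mathbf I)^{-1}$. Let $\mathbf p_i$ be the $i$th column of $\mathbf P$.
>
> Step 2. Independently for each $i$, draw $\chi_i$ from the chi distribution with $n$ degrees of freedom and $\zeta_i$ from $N(0,\mathbf I_n)$.
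>
> Step 3. Set $X_i'=\pi\big(\chi_i\mathbf p_i+(\mathbf I-\mathbf P^2)^{1/2}\zeta_i\big)$ and $A_i'=g(X_i)-g(X_i')$.
>
> **Output:** $\check\beta=\sum_iA_i'Y_i\big/\sum_iA_i'Z_i$.

**Theorem 4.1.** *Assume (A1), (A2), (B1) and $m\in\mathcal M_\infty$. There is $C_\tau$, depending only on $\tau$, such that $\mathcal I_{n,2}\ge C_\tau G^2$ implies*

$$\mathbb P\big(|\check\beta-\beta|>C_\tau\,\mathcal I_{n,2}^{-1/2}\big)\le\tau .$$

Thus $\check\beta$ is rate optimal over the Lipschitz class whenever $\mathcal I_{n,2}\asymp\mathcal I_{n,\infty}$.

## 5 Brownian examples

**Theorem 5.1.** *Let $X$ be standard Brownian motion in $L^2[0,1]$. The minimax rates for $\beta$ are as follows. They are attained by $\hat\beta$, computed with $g$ truncated at $\pm\log n$.*

| Feature $Z$ | Lipschitz class $\mathcal M_\infty$ | Sobolev class $\mathcal M_2$ |
|---|---|---|
| $X(1)$ | $n^{-1/4}$ | $n^{-1/4}$ |
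| $\max_uX(u)$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $\mathbf 1\{X(1)>0\}$ | $n^{-2/5}$ | $n^{-3/8}$ |

Algorithm 1 attains the Lipschitz rate in the first two rows. The third row is a regression discontinuity design with a constant effect, in which the response may depend on the entire history of the running variable.

## 6 Concluding remarks

For a bounded feature of a Gaussian curve, the coefficient in the SFPLR model is estimable exactly when the feature lacks the smoothness assumed of $m$. The optimal rate is $\mathcal I_n^{-1/2}$, and attaining it requires no knowledge of the covariance operator. We have not optimized the constants. Two problems remain open:

(a) extending Theorem 3.2 to non-Gaussian families of designs, which by Theorem 3.4 cannot be arbitrary;

(b) calibrating a linearity test under (2), where the first-step error is not of root-$n$ order.

# Appendix

## A Auxiliary lemmas

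**Notation.** We write $(f,h)$ for the $L^2$ inner product and $q'\in\{2,1\}$ for the exponent conjugate to $q$. Let $H_\alpha$ be the orthonormal Hermite polynomials in the scores, and let $h_\alpha=(h,H_\alpha)$. Then

$$[h]_2^2=\sum_\alpha\mu_\alpha h_\alpha^2,\qquad \mu_\alpha=\sum_j\alpha_j/\lambda_j\ \ge\ \sum_j\alpha_j .$$

For functions of finitely many scores, $D$ denotes differentiation in the scores. For vectors put $|v|_\lambda^2=\sum_j\lambda_jv_j^2\le|v|^2$ and $|v|_*^2=\sum_jv_j^2/\lambda_j$, so that $\|\nabla h\|=|Dh|_*$.

**Optimality conditions.** Let $h^*$ attain $J_t(f)$ and put $a=f-h^*$. Rescaling $h^*$ gives $(a,h^*)=t[h^*]_q^2$. Perturbing it gives $|(a,h)|\le t[h^*]_q[h]_q$ whenever $[h]_q<\infty$. Writing $f'=(f'-h)+h$ and applying Cauchy–Schwarz, we obtain

$$(a,f)=J_t(f),\qquad \|a\|_2^2\le J_t(f),\qquad (a,f')^2\le J_t(f)J_t(f')\quad\text{for all }f'\in L^2. \tag{6}$$

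The same relations hold for $\hat J_t$ in $L^2(\nu)$.

**Conditioning.** Realize the sample as $X_i=\sum_kQ_{ik}X_k^0$. Here $X^0=(X_1^0,\dots,X_n^0)$ is an independent sample from the law of $X$, and $Q$ is an independent Haar orthogonal matrix. Given these, draw the errors independently from their conditional laws given $X_i$. The data then have the required distribution.

A subscript $0$ on $\mathbb E$ or $\operatorname{Var}$ denotes conditioning on $X^0$. The pair $(\mathcal S,\nu)$ depends only on $X^0$, and each $X_i$ has conditional law $\nu$. In particular, $\mathbb E\int f\,d\nu=\mathbb Ef(X)$.

**Lemma A.1.** *Let $\omega_1,\dots,\omega_n$ be i.i.d. and independent of $X^0$, $Q$ and the errors. If $F_i=F(X^0,X_i,\omega_i)$, then $\operatorname{Var}_0(\sum_iF_i)\le2n\,\mathbb E_0F_1^2$.*

*Proof.* Given one row of $Q$, another row is uniform on the orthogonal equator. The corresponding averaging operator is the spherical Radon transform. On harmonics of degree $k\ge1$ its eigenvalue is zero for odd $k$, and for even $k$ it has modulus

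$$\frac{1\cdot3\cdots(k-1)}{(n-1)(n+1)\cdots(n+k-3)}\le\frac1{n-1}$$

(see, e.g., Klartag and Regev, 2011). After averaging over the $\omega_i$, each of the $n(n-1)$ covariances is therefore at most $\mathbb E_0F_1^2/(n-1)$. ∎

**Lemma A.2.** *Let $A_i=A(X^0,X_i,\omega_i)$ and $\Lambda=n\,\mathbb E_0A_1Z_1$. Suppose that*

$$n\,\mathbb E_0A_1^2\le2\Lambda,\qquad \{n\,\mathbb E_0A_1m(X_1)\}^2\le\Lambda R,$$

*where $R\ge0$ is a function of $X^0$. Then $S=\sum_iA_i(Y_i-\beta Z_i)$ satisfies*

$$\mathbb E_0S^2\le\Lambda(R+6),\qquad \operatorname{Var}_0\Big(\sum_iA_iZ_i\Big)\le4G^2\Lambda. \tag{7}$$

*For all $x,\iota>0$, the ratio $\bar\beta=\sum_iA_iY_i/\sum_iA_iZ_i$ satisfies*

$$\mathbb P(|\bar\beta-\beta|>x)\le\mathbb P(\Lambda<\iota)+\frac{16G^2}{\iota}+\frac{4(\mathbb ER+6)}{x^2\iota}. \tag{8}$$

*Proof.* The squared conditional mean of $S$ is at most $\Lambda R$. By Lemma A.1, the conditional variance of $\sum_iA_im(X_i)$ is at most $4\Lambda$. By (A2), the errors add at most $2\Lambda$. This gives the first bound in (7), and Lemma A.1 gives the second.

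If $\sum_iA_iZ_i\ge\Lambda/2>0$ and $|S|\le x\Lambda/2$, then $|\bar\beta-\beta|\le x$. Chebyshev's inequality on $\{\Lambda\ge\iota\}$ now gives (8). ∎

It remains to show that $\hat{\mathcal I}_n$ is not much smaller than $\mathcal I_n$. We write the residual $a$ in (6) as the divergence of a vector field and then transfer that field to the ellipsoid. For $q=\infty$ we need the following known result.

**Lemma A.3** (Klartag, 2017, Theorems 1.4 and 1.5, for Lebesgue measure). *Equip $\mathbb R^d$, $d\ge2$, with the norm $|\cdot|_\lambda$. Let $\int(1+|x|)|\psi(x)|\,dx<\infty$ and $\int\psi=0$. There are a function $u$ maximizing $\int u\psi$ among 1-Lipschitz functions, and a measurable set $\Sigma$ outside which $\psi=0$ almost everywhere, such that:*

(i) *The relation $|u(x)-u(y)|=|x-y|_\lambda$ is an equivalence relation on $\Sigma$. Its classes, called needles, are open intervals of lines along which $u$ increases at unit speed.*

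(ii) *Lebesgue measure on $\Sigma$ disintegrates as $\int\sigma_I\,\Pi(dI)$ over the needles. The union of a $\Pi$-measurable family of needles is measurable.*

(iii) *For almost every $I$, the measure $\sigma_I$ has a smooth positive log-concave density on $I$, and $\int\psi\,d\sigma_I=0$.*

The next lemma produces one field that is controlled in two different norms. It is related in spirit to summability estimates for transport densities (De Pascale and Pratelli, 2002) and to the directed Poincaré inequality of Ferreira Pinto (2024).

**Lemma A.4.** *Let $a\in L^2$ depend on the first $d\ge2$ scores. Suppose $|(a,h)|\le\eta[h]_q$ for all $h$ depending on these scores. Then there is $U:\mathbb R^d\to\mathbb R^d$ such that*

$$(a,\phi)=\mathbb E\,U\cdot D\phi\ \text{ for all polynomials }\phi,\qquad \|U\|_2\le\|a\|_2,\qquad \big\||U|_\lambda\big\|_{q'}\le\eta .$$

*Proof.* Testing with constants gives $\mathbb Ea=0$.

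For $q=2$, take $U_j=\lambda_j^{-1}\sum_{\alpha\ne0}a_\alpha\mu_\alpha^{-1}\partial_jH_\alpha$. The identity holds for each $\phi=H_\alpha$. Moreover,

$$\big\||U|_\lambda\big\|_2^2=\sum_{\alpha\neq0}\frac{a_\alpha^2}{\mu_\alpha}\le\eta^2,\qquad \|U\|_2^2=\sum_{\alpha\ne0}\frac{a_\alpha^2}{\mu_\alpha^2}\sum_j\frac{\alpha_j}{\lambda_j^2}\le\|a\|_2^2 .$$

For $q=\infty$, apply Lemma A.3 to $\psi=a\varphi$, where $\varphi$ is the standard normal density on $\mathbb R^d$. Note that $(a,u)\le\eta$. We first claim that, for almost every needle,

$$\int_{\{u>s\}}\psi\,d\sigma_I\ge0\quad\text{for all }s. \tag{9}$$

By Kantorovich duality, $\psi_-$ and $\psi_+$ have a coupling concentrated on pairs with $u(y)-u(x)=|y-x|_\lambda$. By (i), almost every such pair lies in one needle. Hence $\psi$ has a nonnegative integral over the intersection of $\{u>s\}$ with the union of any $\Pi$-measurable family of needles. By (ii), this proves (9) for rational $s$, and continuity gives all $s$.

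Parametrize a needle as $x_0+r\theta$ with $|\theta|=1$, oriented so that $u'=|\theta|_\lambda$. Let $w(r)$ be the density of $\varphi\,\sigma_I$. Then $(-\log w)''\ge1$, so $w$ satisfies the Poincaré inequality with constant one (Brascamp and Lieb, 1976). Also $\int aw=0$, and $F(r)=\int_r^\infty aw\ge0$ by (9).

Let $\phi$ be a polynomial, and suppose $D\phi=W_1+W_2$ for Borel fields with $|W_1|_*\le L$ and $W_2\in L^2$. Along the needle write $\phi=\phi_1+\phi_2$ with $\phi_k'=W_k\cdot\theta$. Since $|\phi_1'|\le Lu'$,

$$\int\phi_1aw=\int\phi_1'F\le L\int u'F=L\int uaw .$$

By Cauchy–Schwarz and the Poincaré inequality,

$$\int\phi_2aw\le\Big(\int a^2w\Big)^{1/2}\Big(\int|W_2|^2w\Big)^{1/2}.$$

Adding these bounds and integrating over the needles gives $(a,\phi)\le\eta L+\|a\|_2\|W_2\|_2$.

Thus the linear functional $D\phi\mapsto(a,\phi)$ is dominated by the seminorm

$$N(W)=\inf\big\{\eta\sup|W_1|_*+\|a\|_2\|W_2\|_2:\ W=W_1+W_2\big\}$$

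on square-integrable fields. Extend it by the Hahn–Banach theorem. Since $N(W)\le\|a\|_2\|W\|_2$, the extension is represented by a field $U$ with $\|U\|_2\le\|a\|_2$. Since $N(W)\le\eta\sup|W|_*$, we also have $\mathbb E|U|_\lambda\le\eta$. ∎

We next make the field differentiable. Write $\delta U=\sum_j(\xi_jU_j-\partial_jU_j)$ for the adjoint of $D$.

**Lemma A.5.** *Let $0<t\le1$ and $J_t(f)=1$. There is a polynomial field $U$ in finitely many scores such that $a=\delta U$ satisfies $(a,f)\ge3/4$ and $\|a\|_2\le1$, and*

$$\|U\|_2\le2,\qquad \big\||U|_\lambda\big\|_{q'}\le3\sqrt t,\qquad \|DU\|_2\le\frac2{\sqrt t},\qquad |\mathbb E(f\,DU)|\le2\|f\|_2+\frac2{\sqrt t}.$$

*Proof.* Let $b$ be the conditional expectation of the residual in (6) given the first $d$ scores. Choose $d\ge2$ so large that $(b,f)>3/4$. By (6), $\|b\|_2\le1$ and Lemma A.4 applies to $b$ with $\eta=\sqrt t$. Call the resulting field $U^\circ$.

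Let a subscript $(k)$ denote projection onto Hermite degree $k$. For $k\ge1$ we have $\delta U^\circ_{(k-1)}=b_{(k)}$ and $\delta Db_{(k)}=kb_{(k)}$. Define

$$U=\sum_{k=1}^{k_0}e^{-tk}U^\circ_{(k-1)}+\sum_{k=1}^{k_0}\frac{1-e^{-tk}}{k}\,Db_{(k)} .$$

Then $a=\sum_{k\le k_0}b_{(k)}$, which has the stated properties for large $k_0$.

The first sum has $L^2$ norm at most one. As $k_0\to\infty$ it converges in $L^2$ to $e^{-t}P_tU^\circ$, where $P_t$ is the Ornstein–Uhlenbeck semigroup. Jensen's inequality gives $\||P_tU^\circ|_\lambda\|_{q'}\le\sqrt t$. The second sum has squared $L^2$ norm at most

$$\sum_k(1-e^{-tk})^2k^{-1}\|b_{(k)}\|_2^2\le t.$$

Since $q'\le2$ and $|\cdot|_\lambda\le|\cdot|$, the first two bounds on $U$ follow for large $k_0$.

The degree-$k$ part of $DU$ has norm $\sqrt{k+1}\,\|U_{(k+1)}\|_2$, which is at most

$$c_k\|U^\circ_{(k+1)}\|_2+\|b_{(k+2)}\|_2,\qquad c_k^2=(k+1)e^{-2t(k+2)} .$$

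As $c_k^2\le1/t$, the third bound follows. We also have $c_k^2\le1+\min(k,1/t)$. Orthogonality of different degrees and Cauchy–Schwarz then give

$$|\mathbb E(f\,DU)|\le2\|f\|_2+\Big(t^{-1}\sum_k\min(tk,1)\|f_{(k)}\|_2^2\Big)^{1/2}.$$

For every $h$, the last sum is at most $2\|f-h\|_2^2+2t[h]_2^2$, because $\mu_\alpha\ge\sum_j\alpha_j$. It is therefore at most $2J_t(f)=2$, which proves the fourth bound. ∎

**Lemma A.6.** *Assume (A1), (B1) and $\mathcal I_n>0$. For $1\le\kappa\le n$,*

$$\mathbb P\Big(\hat{\mathcal I}_n<\frac{\mathcal I_n}{676\,\kappa^3}\Big)\le2400\Big(\frac{G^2}{\mathcal I_n}+\frac1\kappa\Big).$$

*Proof.* Put $t=\kappa/n$, $\rho=G^2/\mathcal I_n$ and $f=g/J_t(g)^{1/2}$. Then $J_t(f)=1$, $f^2\le n\rho$ and $1/(n-1)\le2t$. Take $U$ and $a$ from Lemma A.5, and let $z_i\in\mathbb R^d$ collect the first $d$ scores of $X_i$. Define

$$r(z,z')=z'^\top DU(z)z'-\operatorname{tr}DU(z),$$

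$$T=a(z_1)-\frac1{n-1}\sum_{i\ge2}r(z_1,z_i),\qquad V=\frac1{n-1}\sum_{i\ge2}\{U(z_1)\cdot z_i\}X_i .$$

*Step 1: integration by parts on $\mathcal S$.* Given $X^0$, the law of the sample is invariant under

$$(X_1,X_i)\mapsto(X_1\cos s+X_i\sin s,\ X_i\cos s-X_1\sin s).$$

For smooth $H$ on $\mathcal S$, differentiate $\mathbb E_0[H(X_1)\,U(z_1)\cdot z_i]$ along this rotation at $s=0$. This gives

$$\mathbb E_0\big[\langle\nabla_{\mathcal S}H(X_1),X_i\rangle\,U(z_1)\cdot z_i\big]=\mathbb E_0\big[H(X_1)\{a(z_1)-r(z_1,z_i)\}\big].$$

Averaging over $i\ge2$ yields $\mathbb E_0[H(X_1)T]=\mathbb E_0\langle\nabla_{\mathcal S}H(X_1),V\rangle$. Given $X^0$, both $T$ and $V$ are bounded, so the identity extends by density to all $H$ admissible in (4). Writing $f=(f-H)+H$ and using Hölder's inequality, we obtain

$$M:=\mathbb E_0[f(X_1)T]\le\hat J_t(f)^{1/2}L,\qquad L=(\mathbb E_0T^2)^{1/2}+t^{-1/2}(\mathbb E_0\|V\|^{q'})^{1/q'}. \tag{10}$$

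*Step 2: an upper bound for $L$.* Unconditionally, the $X_i$ are independent. For a matrix $\mathbf C$ and a standard normal vector $z$, the variable $z^\top\mathbf Cz-\operatorname{tr}\mathbf C$ has mean zero and variance at most $2|\mathbf C|^2$. Hence

$$\mathbb ET^2\le1+\frac{2\|DU\|_2^2}{n-1}\le17 .$$

Next, $\|\mathbb E(V\mid X_1)\|=|U(z_1)|_\lambda$, and

$$\mathbb E\|V-\mathbb E(V\mid X_1)\|^2\le\frac{3\|U\|_2^2\operatorname{tr}\Gamma}{n-1}\le24t .$$

Thus $\mathbb EL\le\sqrt{17}+3+\sqrt{24}<13$, and $\mathbb P(L>13\kappa)\le1/\kappa$.

*Step 3: a lower bound for $M$.* We have $\mathbb EM=(a,f)\ge3/4$. By conditional exchangeability, $M$ is the conditional expectation given $X^0$ of

$$\frac1{n(n-1)}\sum_{i\ne k}f(X_i)\{a(z_i)-r(z_i,z_k)\}.$$

So $\operatorname{Var}M$ is at most the variance of this average. Put $\bar r(z')=\mathbb E[f(X_1)r(z_1,z')]$ and split the summand into three parts.

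- The average of $f(X_i)a(z_i)$ has variance at most $\rho$.
- The average of $\bar r(z_k)$ has variance at most $2|\mathbb E(f\,DU)|^2/n\le16(\rho+1/\kappa)$.
- The kernel $f(X_i)r(z_i,z_k)-\bar r(z_k)$ is centered in each argument and has second moment at most $8n\rho/t$. Its average has variance at most $16\rho/\{(n-1)t\}\le32\rho$.

Therefore $\operatorname{Var}M\le3(49\rho+16/\kappa)$, and $\mathbb P(M<1/2)\le48(49\rho+16/\kappa)$.

Outside the two exceptional events, (10) gives $\hat J_t(f)\ge(26\kappa)^{-2}$. Consequently

$$\hat J_{1/n}(g)\ge\frac{\hat J_t(g)}\kappa\ge\frac{J_t(g)}{676\kappa^3}\ge\frac{J_{1/n}(g)}{676\kappa^3}.\qquad∎$$

## B Proof of theorems

**Proof of Lemma 2.1.** For $c_j\ge0$ and $u=\sum_j\alpha_jc_j$,

$$\frac u{1+u}\le1-\prod_j(1+c_j)^{-\alpha_j}\le\min\Big\{1,\sum_j\frac{\alpha_jc_j}{1+c_j}\Big\}\le\frac{2u}{1+u}. \tag{11}$$

Take $c_j=1/(n\lambda_j)$, so that $u=\mu_\alpha/n$. Minimizing (3) coefficient by coefficient gives $J_{1/n}(g)=\sum_\alpha g_\alpha^2\,u/(1+u)$. The squared correlation between $\xi_j$ and its noisy observation is $(1+c_j)^{-1}$. By Mehler's formula, the expected conditional variance is $\sum_\alpha g_\alpha^2\{1-\prod_j(1+c_j)^{-\alpha_j}\}$. Now apply (11). ∎

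**Proof of Theorem 3.1.** Let $h$ attain $J_{1/n}(g)$. By truncation we may assume $|h|\le G$. With $b=\mathcal I_n^{-1/2}$, the function $-bh$ belongs to $\mathcal M_q$. The Kullback–Leibler divergence between the samples generated by $(\beta,m)=(0,0)$ and $(b,-bh)$ is $nb^2\|g-h\|_2^2/2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So under at least one of them, $|\bar\beta-\beta|\ge b/2$ with probability at least $1/4$. ∎

**Proof of Theorems 3.2 and 3.3.** The function $g-\hat h$ depends only on $X^0$. By (6) on $\mathcal S$, Lemma A.2 applies with $\Lambda=\hat{\mathcal I}_n$ and $R=n\hat J_{1/n}(m)$.

We check that $\mathbb ER\le1$. For $q=\infty$, take $H=m$ in (4). For $q=2$, take $H$ to be a finite Hermite sum $h$ of $m$. This gives $\mathbb ER\le n\|m-h\|_2^2+[h]_2^2$, and we let $h\to m$.

Fix $\kappa=9600/\tau$. Since $\mathcal I_n\le nG^2$, the condition $\mathcal I_n\ge\kappa G^2$ implies $\kappa\le n$. With $\iota=\mathcal I_n/(676\kappa^3)$, Lemma A.6 gives $\mathbb P(\hat{\mathcal I}_n<\iota)\le\tau/2$. For $x=C_\tau\mathcal I_n^{-1/2}$ and $C_\tau$ large, the other two terms in (8) sum to at most $\tau/2$. This proves Theorem 3.2.

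By (7) and Markov's inequality, $\mathbb P(S^2>7\hat{\mathcal I}_n/\tau)\le\tau$, which is the coverage claim. If $\hat{\mathcal I}_n\ge\iota$ and $\sum_iA_iZ_i\ge\hat{\mathcal I}_n/2$, the interval has length at most $4\{7/(\tau\iota)\}^{1/2}$. The bounds just used show that this event has probability at least $1-\tau$. ∎

**Proof of Corollary 3.1.** If $[g]_q<\infty$, then for small $b$ the parameters $(0,0)$ and $(b,-bg)$ are admissible and give the same law.

The sequence $\mathcal I_n$ is nondecreasing. If it is bounded, the minimizers converge to $g$ in $L^2$ with bounded seminorms, so $[g]_q<\infty$ by lower semicontinuity. Otherwise Theorems 3.1 and 3.2 apply for all large $n$. Finally, $J_{1/n}(g)\to0$ because Lipschitz functions are dense in $L^2$. ∎

**Proof of Theorem 3.4.** For Brownian motion $W$ and $\theta>0$, the Cameron–Martin formula gives

$$\mathbb E\exp\Big\{\frac\theta4W(1)^2-\frac{\theta^2}2\|W\|^2\Big\}=\big(\cosh\theta-\tfrac12\sinh\theta\big)^{-1/2}\le2e^{-\theta/2}.$$

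Taking $\theta=14\log n$ and $b=(28\log n)^{-1/2}$ yields $\mathbb P(b|W(1)|\ge\|W\|)\le2n^{-7}$.

Draw $n^3$ independent Brownian paths and apply this bound to their differences. With probability $1-o(1)$, the map $x\mapsto-bx(1)$ is 1-Lipschitz and bounded by one on these paths. It then extends to a function $m$ on $\mathcal H$ with the same two properties.

When $X$ is uniform on the paths, the parameters $(0,0)$ and $(b,m)$ give the same law. The interval therefore contains both $0$ and $b$ with probability at least $1-2\tau$. A sample of size $n$ repeats a path with probability at most $1/n$. After averaging over the paths, its law is thus within $1/n$ in total variation of a Brownian sample. ∎

**Proof of Theorem 4.1.** Let $\pi^0$, $\mathbf K^0$ and $\mathbf P^0$ be computed from $X^0$. Let $Q_i$ be the $i$th row of $Q$, written as a column. Then $X_i=\pi^0(y_i)$ and $X_i'=\pi^0(y_i')$, where

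$$y_i=\chi_iQ_i,\qquad y_i'=\mathbf P^0y_i+\{\mathbf I-(\mathbf P^0)^2\}^{1/2}Q^\top\zeta_i .$$

The variables $\omega_i=(\chi_i,Q^\top\zeta_i)$ are as in Lemma A.1. Given $X^0$, the pair $(y_1,y_1')$ is exchangeable and jointly Gaussian, with standard normal marginals. Put

$$\mathcal D(f)=\tfrac12\mathbb E_0\{f(X_1)-f(X_1')\}^2 .$$

By exchangeability and Cauchy–Schwarz, Lemma A.2 applies to $A_i'$ with $\Lambda=n\mathcal D(g)$ and $R=n\mathcal D(m)$.

Expand $F=f\circ\pi^0$ in Hermite polynomials in an eigenbasis of $\mathbf K^0$, whose eigenvalues we write as $1/c_j$. Then

$$\mathcal D(f)=\sum_\alpha F_\alpha^2\Big\{1-\prod_j(1+c_j)^{-\alpha_j}\Big\}.$$

The lower bound in (11) gives

$$\mathcal D(g)\ge\inf_\Phi\mathbb E_0\big[(g\circ\pi^0-\Phi)^2(y_1)+|(\mathbf K^0)^{-1/2}D\Phi(y_1)|^2\big],$$

where $\Phi$ ranges over polynomials. For a fixed radius $\chi$, the function $\pi^0(\theta)\mapsto\Phi(\chi\theta)$, $|\theta|=1$, has gradient along $\mathcal S$ of norm at most $\chi|(\mathbf K^0)^{-1/2}D\Phi(\chi\theta)|$. Conditioning on $\chi_1$, we get

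$$\mathcal D(g)\ge\mathbb E\min(1,n/\chi_1^2)\,\hat J_{1/n}(g)\ge\tfrac12\hat J_{1/n}(g).$$

The last step uses $\min(1,1/s)\ge1/(1+s)$ and Jensen's inequality. Hence $\Lambda\ge\hat{\mathcal I}_n/2$, with $q=2$.

To bound $R$, note that the derivative of $\pi^0$ at $y$ in direction $v$ has norm at most

$$\frac{|(\mathbf K^0)^{1/2}v|+\|\pi^0(y)\|\,|v|}{|y|}\le\frac{(1+\|\pi^0(y)\|^2)^{1/2}}{|y|}\,|(\mathbf I+\mathbf K^0)^{1/2}v| .$$

Since $m$ is 1-Lipschitz and $\mathbb E\chi_1^{-2}=1/(n-2)$, the second inequality in (11) gives

$$\mathcal D(m)\le\mathbb E_0\big|(\mathbf I+\mathbf K^0)^{-1/2}D(m\circ\pi^0)(y_1)\big|^2\le\frac1{n-2}\int(1+\|x\|^2)\,d\nu .$$

So $\mathbb ER\le2n/(n-2)\le6$. Lemma A.6 and (8) finish the proof as for Theorem 3.2. ∎

**Proof of Theorem 5.1.** As a function of $g$, $\mathcal I_n^{1/2}$ is a seminorm bounded by $\sqrt n\|g\|_2$. The features have Gaussian tails, so truncation at $\pm\log n$ changes $\mathcal I_n^{1/2}$ by $o(1)$. It changes the data with probability $o(1)$, uniformly in $(\beta,m)$. By Theorems 3.1 and 3.2, it suffices to show that $\mathcal I_n^{-1/2}$ has the stated orders.

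Let $\mathcal F$ be generated by the values of $X$ on a closed set that contains $0$ and leaves gaps of length at most $\ell$. Given $\mathcal F$, the curve is Gaussian, and its covariance operator has norm at most $\ell^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}(h\mid\mathcal F)\le\ell^2\,\mathbb E(\|\nabla h\|^2\mid\mathcal F)$. For $E\in\mathcal F$ it follows that

$$\{\mathbb E\,\mathbf 1_E\operatorname{Var}(Z\mid\mathcal F)\}^{1/2}\le\|g-h\|_2+\ell\,\mathbb P(E)^{1/2-1/q}[h]_q .$$

By Cauchy–Schwarz,

$$\mathcal I_n\ge\frac{\mathbb E\,\mathbf 1_E\operatorname{Var}(Z\mid\mathcal F)}{n^{-1}+\ell^2\,\mathbb P(E)^{1-2/q}} . \tag{12}$$

*Terminal value.* Take $\mathcal F=\sigma\{X(u):u\le1-\ell\}$ and $\ell=n^{-1/2}$. The conditional variance is $\ell$, so (12) gives $\mathcal I_n\ge\sqrt n/2$. The average $\bar X$ of $X$ over $[1-\ell,1]$ is $\ell^{-1/2}$-Lipschitz, and $\mathbb E\{X(1)-\bar X\}^2=\ell/3$. Hence $\mathcal I_n\le4\sqrt n/3$.

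*Sign of the terminal value.* Take $\mathcal F$ and $\bar X$ as above, now with $\ell^{5/2-1/q}=1/n$. The event $E=\{|X(1-\ell)|\le\sqrt\ell\}$ has probability of order $\sqrt\ell$, and on it $\operatorname{Var}(Z\mid\mathcal F)$ is bounded below. So (12) gives $\mathcal I_n\gtrsim n\sqrt\ell$.

Conversely, let $h$ be $\bar X/\sqrt\ell$ truncated to $[0,1]$. Then $[h]_q^2\lesssim\ell^{-2+1/q}=n\sqrt\ell$. If $h(X)\ne Z$, then

$$|X(1-\ell)|\le\sqrt\ell+\sup_{u\ge1-\ell}|X(u)-X(1-\ell)|,$$

and by independence of increments this has probability $O(\sqrt\ell)$. Thus $\mathcal I_n\asymp n\sqrt\ell$. This equals $n^{4/5}$ for $q=\infty$ and $n^{3/4}$ for $q=2$.

*Maximum.* Divide $[0,1]$ into blocks of length $\ell=1/\lceil\sqrt n\rceil$. Let $\vartheta$ be the time of the maximum, and put $\Delta=\sup_{|u-\vartheta|\le\ell}\{Z-X(u)\}$.

Given $\vartheta$, the processes $Z-X(\vartheta\pm\cdot)$ are Brownian meanders (Denisov, 1984). A meander is a three-dimensional Bessel bridge with a Rayleigh endpoint (Imhof, 1984). Equivalently, it is the norm of a vector formed by one Brownian bridge and two Brownian motions, all independent. Hence $\mathbb E\Delta^2\lesssim\ell$. The largest block average of $X$ is $\ell^{-1/2}$-Lipschitz and lies between $Z-\Delta$ and $Z$. Therefore $\mathcal I_n\lesssim\sqrt n$.

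For the lower bound, let $\mathcal F$ be generated by the values at the block endpoints, and let $Z_\ell$ be the largest of these values. Choose a constant $x>0$ with $\mathbb P(\Delta>x\sqrt\ell)\le1/4$. With probability at least $1/2$, we have $\mathbb P(\Delta\le x\sqrt\ell\mid\mathcal F)\ge1/2$. On this event,

$$\mathbb P(Z\le Z_\ell+x\sqrt\ell\mid\mathcal F)\ge\tfrac12,$$

and some block has both endpoint values at least $Z_\ell-x\sqrt\ell$. The Brownian bridge on that block exceeds $Z_\ell+2x\sqrt\ell$ with conditional probability at least $e^{-18x^2}$. Hence $\mathbb E\operatorname{Var}(Z\mid\mathcal F)\gtrsim\ell$, and (12) gives $\mathcal I_n\gtrsim\sqrt n$. ∎
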